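# Client-Initiated Robo-Advising: the Equilibrium Frequency of Interaction under Small Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robo-advisor can follow a client's risk profile only if it hears from her. We let the client decide when to communicate and what to report. Her profile is a diffusion independent of the market, each interaction costs $c$, and at every date she judges the future by her current preferences. We solve the game among her selves in the limit $c\to0$, within smooth threshold rules and at nondegenerate profiles. An index $\chi$ measures the disagreement between neighboring selves. If $\chi>-1/2$, the equilibrium inaction region is the one that a regret-minimizing planner would use at cost $c/(1+2\chi)$. It is unique up to translation for a scalar profile, and among symmetric or unbiased rules in higher dimension. For power utility with changing risk aversion, $\chi=1$. The client then interacts $\sqrt3$ times as often as the planner would, and a surcharge of $2c$ restores the planner's rule. For the adaptive mean-variance criterion, the factor is explicit and tends to $\sqrt3$ at the horizon.

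## 1 Introduction

Robo-advisors invest on the basis of a risk profile that goes out of date. Capponi, Ólafsson and Zariphopoulou [2019] identified the frequency of interaction as the central design variable of such a service. In their model, the client's risk aversion moves randomly, and the robo-advisor learns it at times set by a rule fixed in advance. Every report is truthful.

The client, however, is the only party who observes her profile, and on actual platforms she can revise it herself. She therefore seems the natural party to start a conversation. Yet firms restrain her: Capponi et al. [2022] report that Wealthfront limits clients to one change of risk score per month. They account for such limits by behavioral biases in the reports. This leaves a basic question unanswered. How often does a client with no such bias communicate when the choice is hers, and does she tell the truth?

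The question is a game. Today's client evaluates all future allocations with today's risk aversion, and she knows that her report stands only until a later self replaces it. One might expect the conflict to vanish when communication is cheap, since successive reports are then made by almost identical selves. We show that it distorts the frequency of interaction by a factor that persists in the limit.

Our equilibrium notion is a small-cost limit of the usual one, and we consider threshold rules that vary smoothly with time and profile. The results hold at nondegenerate profiles, where the payoff is locally strictly concave in the report and disagreement is described by a scalar $\chi$. They are as follows.

1. If $\chi>-1/2$, a truthful equilibrium exists on compact sets of such profiles. Its inaction region is the planner's ellipsoid for the cost $c/(1+2\chi)$, so the client interacts $\sqrt{1+2\chi}$ times as often as the planner. If $\chi\le-1/2$, no rule in our class is an equilibrium.
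2. For a scalar profile, every equilibrium has this region, up to translation. In higher dimension the same holds for all symmetric or unbiased rules, with no other restriction on the shape of their smooth regions.
3. For power utility with changing risk aversion and views, $\chi=1$. The factor is then $\sqrt3$, whatever the market parameters, the dynamics of the profile and its dimension. A surcharge of $2c$ corrects it, and the robo-advisor needs to know only $c$.
4. For the adaptive mean-variance criterion of Capponi et al. [2019], $\chi$ is explicit and exceeds one near the horizon.

We also determine when a calendar schedule outperforms the self-directed client. In a quadratic benchmark, we prove excess interaction for exact equilibria at every cost.

The proof has two parts. A two-scale expansion reduces the game to a free boundary problem for two coupled functions, which is not an optimal control problem. We then show that a combination of the two functions solves the Lamé system of elasticity with zero boundary data. It therefore vanishes, and what remains is the planner's problem at a different cost.

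Section 2 discusses earlier work and Section 3 sets up the model. Section 4 describes the equilibrium and Section 5 measures its performance. Sections 6 and 7 treat calendar schedules and fees, and Section 8 concludes. Appendix A contains the technical lemmas, and Appendices B and C the remaining proofs.

## 2 Literature Review

In Capponi et al. [2019, 2022] and Liang, Strub and Wang [2023], the interaction schedule is prescribed or optimized under a single criterion. In Alsabah et al. [2021], the robo-advisor decides when to ask. Wang and Wong [2026] let the client start an interaction and study how to infer her risk aversion from her feedback. To our knowledge, the timing and content of reports have not been determined as an equilibrium among the client's selves.

The view of changing tastes as a game goes back to Strotz [1955]. We follow Björk and Murgoci [2014] and Björk, Murgoci and Zhou [2014] for portfolio choice. The use of smooth fit as an equilibrium condition comes from time-inconsistent stopping (Christensen and Lindensjö [2018]). Liang, Luo and Zhang [2026] study mean-variance equilibria with singular controls. In a related committee model, Riboni and Ruge-Murcia [2008] find that disagreement produces inertia.

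The closest mathematical results concern time-consistent problems with small fixed costs. The scale $c^{1/4}$, the ellipsoid and its Riccati equation are due to Atkinson and Wilmott [1995] and Altarovici, Muhle-Karbe and Soner [2015]. Cai, Rosenbaum and Tankov [2017] prove general lower bounds for tracking. Åström and Bernhardsson [2002] compare event-based and periodic sampling. These results supply our benchmarks and correspond to $\chi=0$. Our expansion uses the homogenization method of Bensoussan, Lions and Papanicolaou [1978], which Soner and Touzi [2013] brought to transaction costs. The new elements are the limiting game, its rigidity, and its equivalence with a planner's problem at another cost.

## 3 Model

Throughout, *smooth* means bounded with bounded derivatives of all orders.

### 3.1 The Client's Risk Profile

The profile is a process in $\mathbb R^d$ on a horizon $[0,T]$,
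$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t .$$
The coefficients are smooth, $\Sigma:=\sigma\sigma^\top$ is uniformly positive definite, and $W$ is independent of the market. The robo-advisor sees only the latest report $G_t$, and it holds the portfolio $\pi(t,G_t)$.

### 3.2 Rules of Interaction

Each interaction costs the client $c=\varepsilon^4$. The *gap* is $\xi_t:=(X_t-G_t)/\varepsilon$. A *rule* consists of regions $\Omega(t,x)\subset\mathbb R^d$ and points $a(t,x)\in\Omega(t,x)$. The client is silent while $\xi_t\in\Omega(t,X_t)$. Otherwise she reports $X_t-\varepsilon a(t,X_t)$. The rule is *truthful* where $a=0$.

**Definition 3.1.** A rule is *regular* if $\Omega(t,x)=\Phi(t,x,O)$ and $a(t,x)=\Phi(t,x,0)$. Here $O\ni0$ is a bounded open set with smooth boundary. The map $\Phi$ is smooth on $[0,T]\times\mathbb R^d\times\bar O$ and injective in its last argument, with Jacobian determinant bounded away from zero.

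The region need not be convex or connected. For fixed $(t,x)$, run a Brownian motion $\beta$ with covariance $\Sigma(t,x)$ from $a$ until its exit time $\varsigma$ from $\Omega$. Define
$$\nu:=\frac1{\mathbb E[\varsigma]},\qquad \langle\varphi\rangle:=\nu\,\mathbb E\int_0^\varsigma\varphi(\beta_s)\,ds,\qquad m:=\langle\xi\rangle .$$
Thus $\nu$ is the rescaled frequency of interaction and $m$ is the average gap. The rule is *unbiased* if $m\equiv0$.

### 3.3 Market and Investment Criterion

At time $t$, a client with profile $X_t=y$ has the payoff
$$J=\Psi(y,U^1,\dots,U^n)-c\,\mathbb E_t[N],\qquad U^j=\mathbb E_t\Big[\exp\int_t^Tk^j(s,X_s,G_s;y)\,ds\Big].\tag{3.1}$$
Here $N$ counts the interactions in $[t,T]$, the $k^j$ are smooth, and $\Psi$ is $C^\infty$ on $\mathbb R^d\times(0,\infty)^n$. The $U^j$ are typically moments of the portfolio return, with market risk integrated out.

Let $U_0^j(t,x;y)$ be the value of $U^j$ when $X_t=x$ and $G\equiv X$. Put $p_j(t,y):=\partial_{U^j}\Psi(y,U_0(t,y;y))$ and
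$$F(t,x,g;y):=\sum_jp_j(t,y)\,U_0^j(t,x;y)\,k^j(t,x,g;y).$$
This is the value per unit of time, to self $y$, of the report $g$ in state $x$. We assume that the robo-advisor's portfolios form an equilibrium under free communication, in the sense that $g=x$ maximizes $F(t,x,g;x)$.

**Definition 3.2.** A point $(t,x)$ is *nondegenerate* if, with derivatives evaluated at $g=x=y$,
$$M:=-\tfrac12F_{gg}\ \text{ is positive definite},\qquad F_{gx}=2(1-\chi)M\ \text{ for some }\chi\in\mathbb R .$$
We write $\kappa:=1+2\chi$.

The second condition is automatic when $d=1$. It says that if the profile moves from $y$ to a nearby $x$, self $y$ would like the report to move to $y+(1-\chi)(x-y)$. So $\chi=0$ describes selves who agree, and $\chi=1$ a self who wants later changes of taste to be ignored.

**Example 1 (adaptive mean-variance).** Let $d=1$. The interest rate is $r\ge0$, and a Black–Scholes asset has excess return $\bar\mu>0$ and volatility $\sigma_S$. Risk aversion is a smooth function $\gamma(x)$, bounded away from zero. The client values the simple return up to $T$ by its mean less $\gamma(y)/2$ times its variance. This is the continuous-time form of criterion (3.9) in Capponi et al. [2019], without their uncertainty adjustment. It corresponds to
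$$k^1=r+\bar\mu\pi,\qquad k^2=2k^1+\sigma_S^2\pi^2,\qquad \Psi=U^1-1-\tfrac{\gamma(y)}2\big(U^2-(U^1)^2\big).$$
With $A:=U_0^1$ and $B:=U_0^2$, the robo-advisor uses
$$\pi=\frac{\bar\mu}{\sigma_S^2}\Big[\Big(\frac1\gamma+A\Big)\frac AB-1\Big].\tag{3.2}$$

**Example 2 (changing power utility).** Several assets have a constant, invertible covariance matrix $C$. The profile determines a smooth risk aversion $\gamma(y)\ge\gamma_0>1$ and smooth views $\bar\mu(y)$ on excess returns. The client maximizes her certainty-equivalent log return, so $n=1$ and
$$k=(1-\gamma(y))\big(r+\bar\mu(y)\cdot\pi-\tfrac12\gamma(y)\pi^\top C\pi\big),\qquad\Psi=\frac{\log U}{1-\gamma(y)} .$$
The robo-advisor uses $\pi(g)=C^{-1}\bar\mu(g)/\gamma(g)$.

### 3.4 Equilibrium

Let $J^\varepsilon(t,x,\xi)$ be the payoff of the self with profile $x$ and gap $\xi$ when the rule is followed. Let $J^{\varepsilon,\delta}(t,x,\xi)$ be her payoff when the report is left unchanged on $[t,t+\delta\varepsilon^2)$ and the rule is followed afterwards. The time between interactions is of order $\varepsilon^2$, so she controls a fraction of order $\delta$ of one cycle. She may keep the standing report, or pay $c$ and choose a new one.

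**Definition 3.3.** A regular rule is an *equilibrium at* $(t,x)$, $t<T$, if for all $\xi,\xi'\in\mathbb R^d$,
$$\limsup_{\delta\downarrow0}\ \limsup_{c\downarrow0}\ \frac{\max\{J^{\varepsilon,\delta}(t,x,\xi),\ J^{\varepsilon,\delta}(t,x,\xi')-c\}-J^\varepsilon(t,x,\xi)}{\delta\,c}\le0 .$$

This is the usual first-order equilibrium condition, with time measured in cycles and payoffs in units of $c$.

## 4 Equilibrium Under Client-Initiated Interaction

At a nondegenerate point, let $P$ be the positive definite solution of
$$4P\Sigma P+2\operatorname{tr}(\Sigma P)\,P=M,\tag{4.1}$$
and set
$$f:=\operatorname{tr}(\Sigma P),\qquad\mathcal E:=\{\xi:\xi^\top P\xi<1\}.$$
Section 5 shows that a planner would keep $X-G$ in $c^{1/4}\mathcal E$. For uniqueness we use the following condition.

**(S)** Either $d=1$, or $\Omega(t,x)$ is centrally symmetric about $a(t,x)$, or the rule is unbiased.

**Theorem 4.1.** *Let $(t,x)$ be nondegenerate, with $t<T$.*

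*(a) If $\kappa\le0$, no regular rule is an equilibrium at $(t,x)$.*

*(b) If $\kappa>0$, a regular rule satisfying (S) is an equilibrium at $(t,x)$ if and only if*
$$\Omega(t,x)=a(t,x)+\kappa^{-1/4}\mathcal E\qquad\text{and}\qquad a(t,x)=z(t,x).$$
*The vector $z$, defined in (A.6), depends on the rule only through the bias $m$ at later dates. It vanishes for unbiased rules. In equilibrium, $\nu=\sqrt\kappa\,f$.*

*(c) Let $K$ be a compact subset of a relatively open set of nondegenerate points with $\kappa>0$. There is a truthful, unbiased regular rule that is an equilibrium on $K\cap\{t<T\}$. Any regular rule that satisfies (S), is an equilibrium on $K\cap\{t<T\}$ and has $m=0$ outside $K$ coincides with it on $K\cap\{t<T\}$.*

By (b), the equilibrium frequency at a point does not depend on what the client does at other dates or profiles. By (c), truthfulness is a conclusion: misreporting on $K$ can only be inherited from bias outside $K$.

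**Corollary 4.2.**

*(a) In Example 1, equation (3.2) has a smooth solution for every horizon. Every point with $\partial_x\pi\neq0$ is nondegenerate, with*
$$M=\tfrac12\gamma B\sigma_S^2(\partial_x\pi)^2,\qquad\chi=\frac{\partial_x\log(1/\gamma+A)}{\partial_x\log\big((1/\gamma+A)A/B\big)} .$$
*If $\gamma'(x)\ne0$, then $(t,x)$ is nondegenerate for $t$ near $T$, and*
$$\chi=1+\frac{\bar\mu^2}{\sigma_S^2}\Big(1+\frac1\gamma\Big)\Big(1+\frac2\gamma\Big)(T-t)+O\big((T-t)^2\big).$$

*(b) In Example 2, every point at which $D\pi$ has rank $d$ is nondegenerate, with $\chi=1$ and $z=0$. At such a point, every equilibrium satisfying (S) is truthful and has $\nu=\sqrt3f$.*

**Remark 4.3.** Here is a heuristic for the factor three. Let $X$ be a standard Brownian motion, let self $y$ lose $(G_s-y)^2$ per unit of time, and consider a truthful band of half-width $b$. Starting from an interaction at time $t$,
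$$\mathbb E(G_s-X_t)^2=\mathbb E(X_s-X_t)^2-\mathbb E(X_s-G_s)^2 .$$
The present self therefore counts the staleness of future reports as a gain. A cycle has mean length $b^2$ and accumulates a mean squared gap of $b^4/6$. Smooth fit gives $b^2=3\lambda$ for both planner and client, where $\lambda$ is the loss per unit of time that each perceives. The planner has $\lambda b^2=c+b^4/6$, whence $b^4=6c$. The client has $\lambda b^2=c-b^4/6$, whence $b^4=2c$.

A discounted version of this benchmark can be solved without any limit. Let $X$ be a standard Brownian motion, let $\rho>0$, and let self $t$ minimize
$$\mathbb E_t\Big[\int_t^\infty e^{-\rho(s-t)}(G_s-X_t)^2ds+c\sum_{T_k\ge t}e^{-\rho(T_k-t)}\Big],$$
where the $T_k$ are the interaction times. A rule is an *exact equilibrium* if no self gains, to first order in $\delta$, by holding the standing report or a new one for a time $\delta$. Let $b^*(c)$ be the half-width of the planner's optimal band, obtained when $X_t$ is replaced by $X_s$ in the loss.

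**Proposition 4.4.** *For all $c,\rho>0$, exactly one truthful band $|X-G|<b(c)$ is an exact equilibrium. It satisfies*
$$b^*(c/3)<b(c)<b^*(c),\qquad \lim_{c\downarrow0}b(c)/b^*(c)=3^{-1/4}.$$

## 5 Performance of the Equilibrium Rule

We measure regret by what the self in place loses from a stale report,
$$\mathcal R(t,x,g):=F(t,x,x;x)-F(t,x,g;x).$$
Fix a smooth weight $\omega\ge0$ with compact support in an open set of nondegenerate points in $(0,T)\times\mathbb R^d$. The planner minimizes regret plus the cost of communication,
$$\mathcal K^c:=\mathbb E\Big[\int_0^T\omega(t,X_t)\,\mathcal R(t,X_t,G_t)\,dt+c\sum_k\omega(T_k,X_{T_k})\Big].$$
A family of policies has *loss rate* $\Lambda$ if $c^{-1/2}\mathcal K^c\to\mathbb E\int_0^T(\omega\Lambda)(t,X_t)\,dt$ for all such weights.

**Proposition 5.1.**

*(a) For a regular rule, $\sqrt c\,\mathbb E\sum_k\omega(T_k,X_{T_k})\to\mathbb E\int_0^T\omega\nu\,dt$, and the loss rate is $\nu+\langle\xi^\top M\xi\rangle$.*

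*(b) The truthful rule with region $\mathcal E$ has frequency $f$ and loss rate $2f$. The truthful equilibrium has frequency $\sqrt\kappa f$ and loss rate $(\sqrt\kappa+1/\sqrt\kappa)f$.*

*(c) Every regular rule satisfies $\liminf c^{-1/2}\mathcal K^c\ge\mathbb E\int_0^T2\omega f\,dt$. So does every family of adapted policies with $\mathbb E[N]<\infty$, provided that $\mathcal R\ge c_0\min(|x-g|^2,1)$ on the support of $\omega$ for some $c_0>0$.*

The criterion $\mathcal K^c$ is one way to aggregate the interests of different selves. Near the horizon, the client's own criterion gives the same verdict.

**Proposition 5.2.** *Let $(T,x)$ be nondegenerate, with $0<\kappa\neq1$. Take two truthful regular rules whose regions are centered ellipsoids, equal at $(T,x)$ to $\kappa^{-1/4}\mathcal E$ and $\mathcal E$, respectively. For each $t<T$ close enough to $T$ and all small $c$, the payoff $J^\varepsilon(t,x,0)$ is strictly larger under the second rule.*

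## 6 Client or Calendar?

A *calendar rule* collects truthful reports at the times $T_{k+1}=T_k+\sqrt c\,\phi(T_k,X_{T_k})$, where $\phi$ is smooth and bounded away from zero. This is the counterpart of the updating rules of Capponi et al. [2019]. It removes the conflict among selves, but it cannot react to the current gap.

Define the effective dimension of the profile by
$$d_e:=f^2/\operatorname{tr}\big((\Sigma P)^2\big)\in[1,d].$$
It equals $d$ when $\Sigma M$ is a multiple of the identity.

**Corollary 6.1.** *At a nondegenerate point, the best calendar rule has loss rate $2f\sqrt{1+2/d_e}$. If $\kappa>0$, the truthful equilibrium has a strictly smaller loss rate if and only if*
$$\chi^2d_e<2(1+2\chi).$$

For $\chi=1$, the client should be left in charge exactly when $d_e<6$. With $\chi=1$ and a scalar profile, the comparison relative to the planner is as follows.

| Rule | Frequency | Regret | Total loss |
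|---|---|---|---|
| Planner | $1$ | $1$ | $1$ |
| Client-initiated equilibrium | $\sqrt3$ | $1/\sqrt3$ | $2/\sqrt3$ |
| Best calendar | $\sqrt3$ | $\sqrt3$ | $\sqrt3$ |

## 7 Towards the Design of Interaction Fees

A fee leaves the timing to the informed party and corrects her incentives. We treat it as a transfer, so it enters $J$ but not $\mathcal K^c$.

**Corollary 7.1.** *Suppose that $\chi>0$ is constant on an open set of nondegenerate points. With a surcharge of $2\chi c$ per interaction, the truthful equilibrium on any compact subset is the planner's rule for the cost $c$. In Example 2 the surcharge is $2c$.*

In Example 2, the surcharge does not depend on the volatility of the client's profile, her risk aversion or the market. She supplies all the personalization herself.

## 8 Conclusions and Future Extensions

In the small-cost limit, and under the assumptions of Theorem 4.1, a client who controls communication acts as a planner would at cost $c/(1+2\chi)$. For $\chi>0$ this gives a reason to discourage frequent revisions that does not rely on biased or noisy reports.

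Several questions remain open. We have constructed exact equilibria at a fixed cost only in the benchmark of Proposition 4.4. We have not excluded irregular equilibria, such as rules that oscillate on the scale $c^{1/4}$. For $d\ge2$, we have not treated rules that are both asymmetric and biased, or disagreement that is not a scalar multiple of $M$. Profiles correlated with the market would be a natural next step.

## A Technical Lemmas

We use the Schauder estimates (Gilbarg and Trudinger [2001], Ch. 6; Lieberman [1996], Ch. IV). We also use the Alexandrov–Bakelman–Pucci (ABP) estimate (Gilbarg and Trudinger [2001], Theorem 9.1), which bounds the solution of a Dirichlet problem with zero boundary data by the $L^d$ norm of its source.

Between interactions, $(t,X,\xi)$ has generator $\mathcal A^\varepsilon=\varepsilon^{-2}L_0+\varepsilon^{-1}L_1+L_2$, where
$$L_0=\tfrac12\sum\Sigma_{il}\partial_{\xi_i}\partial_{\xi_l},\qquad L_1=b\cdot\nabla_\xi+\sum\Sigma_{il}\partial_{x_i}\partial_{\xi_l},\qquad L_2=\partial_t+b\cdot\nabla_x+\tfrac12\sum\Sigma_{il}\partial_{x_i}\partial_{x_l}.$$

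Fix a regular rule, and let $\mathcal Q:=\{(t,x,\xi):\xi\in\bar\Omega(t,x)\}$. Let $R\varphi$ solve $L_0R\varphi=-\varphi$ in $\Omega$, with zero boundary values. Pulling back by $\Phi$ shows that $R$ preserves smoothness on $\mathcal Q$. Moreover, $\langle\varphi\rangle=\nu R\varphi(a)$. Put
$$\tau:=R1,\qquad H:=R(\xi-m).$$
The vector field $H$ vanishes on $\partial\Omega$ and at $a$.

A function is *matched* if its values on $\partial\Omega$ equal its value at $a$. Such a function does not jump at interactions, and $\langle L_0\varphi\rangle=0$ for matched $\varphi$. Functions that vanish on $\partial\Omega$ are extended by zero outside $\Omega$.

**Lemma A.1.** *Equation (4.1) has a unique positive definite solution, which is a $C^\infty$ function of $(\Sigma,M)$. For $\kappa>0$, let*
$$w_\kappa:=(1-\sqrt\kappa\,\xi^\top P\xi)_+^2,\qquad\lambda_\kappa:=2f/\sqrt\kappa .$$
*Then $L_0w_\kappa=\kappa(\xi^\top M\xi-\lambda_\kappa)$ in $\kappa^{-1/4}\mathcal E$, and $\xi^\top M\xi>\lambda_\kappa$ outside this set. For this region and $a=0$, we have $\nu=\sqrt\kappa f$ and $\langle\xi^\top M\xi\rangle=f/\sqrt\kappa$.*

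*Proof.* Conjugating by $\Sigma^{1/2}$, we may take $\Sigma=I$. Then (4.1) is equivalent to
$$P=\tfrac14\big(\sqrt{f^2I+4M}-fI\big),\qquad f=\operatorname{tr}P .$$
The trace of the right side of the first equation is positive and decreasing in $f$. Hence $f$ is unique, and it is $C^\infty$ by the implicit function theorem.

Equation (4.1) gives
$$\kappa(\xi^\top M\xi-\lambda_\kappa)=4\kappa\,\xi^\top P\Sigma P\xi+2\sqrt\kappa f\,(\sqrt\kappa\,\xi^\top P\xi-1).$$
The right side equals $L_0w_\kappa$ inside the ellipsoid and is positive outside. The last claims follow from $L_0(1-\sqrt\kappa\,\xi^\top P\xi)=-\sqrt\kappa f$ and $\langle L_0w_\kappa\rangle=-\nu$. ∎

For the next two lemmas, fix $y$ and $j$ and omit them. Write
$$k^\varepsilon:=k(t,x,x-\varepsilon\xi)=k_0+\varepsilon k_1+\varepsilon^2k_2+\cdots,\qquad k_1=-k_g\cdot\xi,\qquad k_2=\tfrac12\xi^\top k_{gg}\xi,$$
with derivatives taken at $g=x$. Under the rule, define
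$$\mathcal P_t\varphi(x,\xi):=\mathbb E_{t,x,\xi}\big[e^{\int_t^Tk^\varepsilon ds}\,\varphi(T,X_T,\xi_T)\big].$$

**Lemma A.2.** *For smooth $\psi(x)$, there are smooth functions $\bar u_0,\dots,\bar u_4$ of $(t,x)$, and smooth $\tilde u_3,\tilde u_4$ vanishing on $\partial\Omega\cup\{a\}$, such that, uniformly on $\mathcal Q$,*
$$\mathcal P_t\psi=\sum_{i\le4}\varepsilon^i\bar u_i+\varepsilon^3\tilde u_3+\varepsilon^4\tilde u_4-\mathcal P_t(\varepsilon^3\tilde u_3+\varepsilon^4\tilde u_4)+O(\varepsilon^5).\tag{A.1}$$
*They satisfy $\bar u_0(T)=\psi$, $\bar u_i(T)=0$ for $i\ge1$, and*
$$\begin{gathered}(L_2+k_0)\bar u_0=0,\qquad(L_2+k_0)\bar u_1=\bar u_0\,k_g\cdot m,\qquad\tilde u_3=-\bar u_0\,k_g\cdot H,\\ L_0\tilde u_4=-L_1\tilde u_3-e,\qquad e:=(L_2+k_0)\bar u_2+k_1\bar u_1+k_2\bar u_0 .\end{gathered}\tag{A.2}$$
*Similarly, there are smooth $\bar n_i(t,x)$, vanishing at $T$, with $L_2\bar n_2=-\nu$ and*
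$$c\,\mathbb E[N]=\sum_{i=2}^4\varepsilon^i\bar n_i-\varepsilon^4\nu\tau+\varepsilon^4\,\mathbb E[(\nu\tau)(T,X_T,\xi_T)]+O(\varepsilon^5).\tag{A.3}$$

*Proof.* Write $u_i=\bar u_i+\tilde u_i$, with $\tilde u_0=\tilde u_1=0$. The coefficient of $\varepsilon^i$ in $(\mathcal A^\varepsilon+k^\varepsilon)\sum_l\varepsilon^lu_l$ is $L_0\tilde u_{i+2}+\varphi_i$, where
$$\varphi_i=L_1\tilde u_{i+1}+L_2u_i+\sum_{l\le i}k_lu_{i-l}.$$
For $i=0,\dots,4$ in turn, the condition $\langle\varphi_i\rangle=0$ is a linear parabolic equation for $\bar u_i$ with smooth known data. Solve it with the stated terminal value, and set $\tilde u_{i+2}=R\varphi_i$. This function vanishes on $\partial\Omega\cup\{a\}$. Since $\varphi_0$ does not depend on $\xi$, we have $\tilde u_2=0$, and (A.2) follows.

With $\bar u_5=\bar u_6=0$, the function $\sum_{i\le6}\varepsilon^iu_i$ is matched and has residual $O(\varepsilon^5)$. Itô's formula gives (A.1).

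For (A.3), repeat the construction with $k=0$, starting at order $\varepsilon^2$ and taking $\tilde n_4=-\nu\tau$. Then $L_0\tilde n_4=\nu$. The approximate solution drops by exactly $\varepsilon^4$ at each interaction, because $\nu\tau(a)=1$. ∎

The terminal terms in (A.1) and (A.3) are at least as large as the payoff differences that we need. The next lemma shows that their dependence on the present gap is negligible.

**Lemma A.3.** *Let $\varphi$ be smooth. Uniformly in $x$ and in $t\le T_0<T$, the oscillation of $\mathcal P_t\varphi(x,\cdot)$ is $o(1)$. If $\varphi$ is matched, it is $O(\varepsilon^{3/2})$.*

*Proof.* Use the coordinate $\eta=\Phi^{-1}(t,x,\xi)\in\bar O$. Then
$$\mathcal A^\varepsilon=\partial_t+\varepsilon^{-2}A_0(t)+\varepsilon^{-1}A_1(t)+A_2(t).$$
The $A_i$ have order at most two in $(x,\eta)$ and smooth coefficients. The operator $A_0$ acts on $\eta$ only and is uniformly elliptic. Both $A_0$ and $A_1$ annihilate functions of $x$ alone. Without a time argument, $A_i$ means $A_i(T)$.

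*Step 1: the frozen problem.* For fixed $x$, consider the diffusion generated by $A_0$ and restarted at $0$ on hitting $\partial O$. Its invariant law is $\langle\cdot\rangle$. It restarts before time $1/2$ with probability bounded below. From $0$, its killed density at times in $[1/2,1]$ is bounded below on a small ball. Doeblin's condition therefore holds, and the process mixes exponentially, uniformly in $x$.

Consider the problem
$$\partial_s\vartheta=A_0\vartheta+h,\qquad\vartheta(s,\cdot)|_{\partial O}=\vartheta(s,0).\tag{A.4}$$
Assume that the data are smooth, the initial value is matched, and $h=-A_0\vartheta(0,\cdot)$ for $s$ near $0$. Subtracting the initial value makes the source vanish near $s=0$. The unknown boundary value then solves a renewal equation, whose kernel is the law of the exit time from $0$ and whose forcing is smooth and vanishes near $s=0$. So (A.4) has a smooth solution, which is constant in $s$ near $0$ and is represented by the restarted diffusion.

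Suppose that $|\vartheta(0,\cdot)|\le\Gamma$, and that the parabolic $C^{1/4}$ norm of $h$ on $[s,s+1]\times\bar O$ is at most $\Gamma e^{-\alpha s}$. By mixing, $\vartheta$ converges exponentially to
$$\vartheta^\infty=\langle\vartheta(0,\cdot)\rangle+\int_0^\infty\langle h\rangle\,ds=O(\Gamma).$$
Extend $\vartheta$ and $h$ to $s<0$ as constants in $s$. The interior Schauder estimate at $\eta=0$ controls the boundary data. The boundary estimate then bounds $\vartheta-\vartheta^\infty$ in $C^{2+1/4}$ by $C\Gamma e^{-\alpha's}$, for some $\alpha'>0$.

Differentiating in $x$, by difference quotients, gives a problem of the same form with the extra source $(\partial_xA_0)(\vartheta-\vartheta^\infty)$. By induction, the bound holds for any fixed number of $x$-derivatives, provided that those of the data obey the same hypotheses.

*Step 2: matched $\varphi$.* By (A.1), $\mathcal P_t\langle\varphi\rangle$ has oscillation $O(\varepsilon^3)$. We may therefore assume $\langle\varphi\rangle=0$. Let $\zeta(s)=\zeta_0(s/\varepsilon^2)$, where $\zeta_0$ is a smooth cutoff equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Its parabolic $C^{1/4}$ norm is $O(\varepsilon^{-1/4})$.

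Let $\vartheta_0$ solve (A.4) with initial value $\varphi$ and source $-\zeta A_0\varphi$. Let $\vartheta_1$ solve it with initial value $0$ and source $(1-\zeta)A_1\vartheta_0$. Since $\langle A_0\varphi\rangle=0$, we have $\vartheta_0^\infty=0$. Step 1 applies to $\vartheta_0$ with $\Gamma=O(\varepsilon^{-1/4})$, and then to $\vartheta_1$ with $\Gamma=O(\varepsilon^{-1/2})$.

Put $\Theta:=\vartheta_0+\varepsilon(\vartheta_1-\vartheta_1^\infty)$, evaluated at $s=(T-t)/\varepsilon^2$. This function is matched. Since $A_i(t)-A_i$ has coefficients of size $O(\varepsilon^2s)$,
$$|(\mathcal A^\varepsilon+k^\varepsilon)\Theta|\le C\varepsilon^{-2}\mathbf 1_{\{s\le\varepsilon^2\}}+C\varepsilon^{-1/2}(1+s)e^{-\alpha's}.$$
The integral of the right side over $t$ is $O(\varepsilon^{3/2})$. Also, $\Theta(T)=\varphi-\varepsilon\vartheta_1^\infty$, and $\Theta(t)$ is exponentially small for $t\le T_0$. Itô's formula gives
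$$\mathcal P_t\varphi=\varepsilon\,\mathcal P_t\vartheta_1^\infty+O(\varepsilon^{3/2}).$$
The function $\vartheta_1^\infty$ depends only on $x$ and is $O(\varepsilon^{-1/2})$. Replacing $k^\varepsilon$ by $k_0$ in $\mathcal P_t\vartheta_1^\infty$ removes all dependence on $\xi$, at a cost of $O(\varepsilon^{1/2})$. This proves the second claim.

Step 2 also shows that $\mathcal P_t\varphi=\mathcal P_t\langle\varphi\rangle+O(\varepsilon^{1/2})$ for every matched $\varphi$.

*Step 3: general $\varphi$.* Choose a smooth $\iota(\eta)\in[0,1]$ that equals $1$ near $\partial O\cup\{0\}$ and has support of small measure. By the ABP estimate, $\sup_x\langle\iota\rangle$ can be made arbitrarily small. Both $(1-\iota)\varphi$ and $\iota$ are matched, and
$$|\mathcal P_t(\iota\varphi)|\le\|\varphi\|_\infty\mathcal P_t\iota\le C\sup_x\langle\iota\rangle+o(1).$$
The first claim follows. ∎

We can now identify the limiting game.

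**Lemma A.4.** *Let $(t,x)$ be nondegenerate, with $t<T$. There are $z\in\mathbb R^d$, $\lambda\in\mathbb R$ and a function $w$, smooth on $\bar\Omega$ and zero outside $\Omega$, such that, with $\ell(\xi):=(\xi-z)^\top M(\xi-z)$,*
$$L_0w+2\chi\operatorname{div}(\Sigma MH)=\ell-\lambda\ \text{ in }\Omega,\qquad w|_{\partial\Omega}=0,\qquad w(a)=1.\tag{A.5}$$
*Let $J_*^\varepsilon:=J^\varepsilon(t,x,a)-c$ be the payoff from interacting immediately. Then*
$$\frac{J^\varepsilon(t,x,\xi)-J^\varepsilon_*}{c}\to w(\xi),\qquad\frac{J^{\varepsilon,\delta}(t,x,\xi)-J^\varepsilon_*}{c}\to w_\delta(\xi),$$
*where, for a Brownian motion $\beta$ with covariance $\Sigma(t,x)$ started at $\xi$,*
$$w_\delta(\xi)=\mathbb E\Big[w(\beta_\delta)+2\chi(\beta_\delta-\xi)^\top MH(\beta_\delta)+\int_0^\delta\big(\lambda-\ell(\beta_v)+2\chi(\beta_v-\xi)^\top M(\beta_v-m)\big)dv\Big].$$

*Proof.* Fix $y=x$, and apply Lemma A.2 to each $U^j$ with $\psi=1$, so that $\bar u_0^j=U_0^j$. Put $t':=t+\delta\varepsilon^2$.

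*The terminal terms cancel.* By Lemma A.3, the terminal term in (A.1) equals $\bar\varrho(t,x)+o(\varepsilon^4)$, where $\bar\varrho=O(\varepsilon^3)$ does not depend on $\xi$. The Markov property under the rule, together with $e^{\int_t^{t'}k^\varepsilon}=1+O(\varepsilon^2)$, gives
$$\mathbb E\,\bar\varrho(t',X_{t'})=\bar\varrho(t,x)+o(\varepsilon^4).$$
The law of $X$ does not depend on the client's actions. Hence this term cancels, up to $o(\varepsilon^4)$, when a deviation is compared with immediate interaction. The same argument applies to (A.3).

*The effect on $U^j$.* Let $D^j$ be the value of $U^j$ under the hold, less its value under immediate interaction. Apply Itô's formula to $\sum_i\varepsilon^i\bar u_i^j$ and use (A.2). This yields
$$D^j=\mathbb E\Big[\int_t^{t'}\big(-\varepsilon\,\bar u_0^jk_g^j\cdot(\xi_s-m)+\varepsilon^2e^j\big)ds+(\varepsilon^3\tilde u_3^j+\varepsilon^4\tilde u_4^j)(t',X_{t'},\xi_{t'})\Big]+o(\varepsilon^4).$$
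In particular, $D^j=O(\varepsilon^3)$. Under immediate interaction, $U=U_0+\varepsilon\bar u_1+O(\varepsilon^2)$. So the change in $\Psi$ is $\sum_j(p_j+\varepsilon p_j')D^j+O(\varepsilon^5)$, where $p':=D^2_U\Psi\,\bar u_1$ at $(t,x)$.

Keep $p_j=p_j(t,x)$ fixed, and set
$$q(s,x'):=\sum_jp_j(\bar u_0^jk_g^j)(s,x'),\qquad q':=\sum_jp_j'(\bar u_0^jk_g^j)(t,x).$$
We have $q(t,x)=F_g=0$, and the Jacobian of $q$ in $x'$ at $(t,x)$ is $F_{gx}+F_{gg}=-2\chi M$. During the hold, $X_s-x=\varepsilon(\xi_s-\xi)$. Therefore
$$q(s,X_s)=-2\chi\varepsilon M(\xi_s-\xi)+O\big(\varepsilon^2(1+|\xi_s-\xi|^2)\big).$$
Also, $(\xi_{t+\varepsilon^2v})_{v\le\delta}$ converges in law to $\beta$, with all moments bounded.

*The effect on the cost.* By (A.3), the expected cost under the hold is lower than under immediate interaction by $\varepsilon^4(\delta\nu+\nu\,\mathbb E\,\tau(\beta_\delta))+o(\varepsilon^4)$.

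*Conclusion.* At $(t,x)$, define
$$w:=\sum_jp_j\tilde u_4^j-q'\cdot H+\nu\tau,\qquad\lambda-\ell(\xi):=\sum_jp_je^j(\xi)-q'\cdot(\xi-m)+\nu .$$
The last expression is a polynomial with quadratic part $\frac12\xi^\top F_{gg}\xi=-\xi^\top M\xi$. It thus has the stated form, with
$$z=-\tfrac12M^{-1}\sum_j\big(p_j\bar u_1^j+p_j'\bar u_0^j\big)k_g^j .\tag{A.6}$$
Collecting terms gives the limit $w_\delta$, and the case $\delta=0$ gives the limit $w$.

Finally, $\sum_jp_j\tilde u_3^j=-q\cdot H$. Since $q(t,x)=0$, at $(t,x)$ we have $L_1(-q\cdot H)=2\chi\operatorname{div}(\Sigma MH)$. Equation (A.5) now follows from (A.2). ∎

**Lemma A.5.** *A regular rule is an equilibrium at a nondegenerate point if and only if*
$$0\le w\le1,\qquad\nabla w=0\ \text{ on }\partial\Omega,\qquad\ell\ge\lambda\ \text{ outside }\Omega.\tag{A.7}$$

*Proof.* We have $w_\delta\to w$ as $\delta\to0$. So the deviations to a new report force $w(\xi')-1\le w(\xi)$ for all $\xi,\xi'$. Because $w(a)=1$ and $w=0$ outside $\Omega$, this is equivalent to $0\le w\le1$. Given these bounds,
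$$w_\delta(\xi')-1-w(\xi)\le w_\delta(\xi')-w(\xi').$$
It remains to determine when $\limsup_{\delta\downarrow0}(w_\delta-w)/\delta\le0$ at every point.

In $\Omega$, Itô's formula and (A.5) give $w_\delta-w=o(\delta)$. Outside $\bar\Omega$, we have $w_\delta=\delta(\lambda-\ell)+o(\delta)$.

Let $\xi\in\partial\Omega$. If $\nabla w(\xi)\ne0$, then $w\ge0$ implies $\mathbb E\,w(\beta_\delta)\ge C\sqrt\delta$ with $C>0$. The other terms are $O(\delta)$, so the deviation is profitable.

If $\nabla w(\xi)=0$, consider $w(\cdot)+2\chi(\cdot-\xi)^\top MH(\cdot)$. This function vanishes outside $\Omega$. Inside, it equals a quadratic form $Q(\cdot-\xi)$ up to third order, and $L_0Q=\ell(\xi)-\lambda$ by (A.5). Since $Q$ is even and $\Omega$ is a half-space to first order, its expectation at $\beta_\delta$ is $\frac\delta2(\ell(\xi)-\lambda)+o(\delta)$. Hence $w_\delta(\xi)=\frac\delta2(\lambda-\ell(\xi))+o(\delta)$. The lemma follows. ∎

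## B Proofs of Results in Section 4

**Proof of Theorem 4.1.** Translate $\xi$ so that $z=0$, and change coordinates linearly so that $\Sigma=I$. This replaces $M$ by $\Sigma^{1/2}M\Sigma^{1/2}$. With $Y:=MH$, the equations become
$$\tfrac12\Delta w+2\chi\operatorname{div}Y=\xi^\top M\xi-\lambda,\qquad\Delta Y=-2M(\xi-m)\quad\text{in }\Omega.\tag{B.1}$$
The field $Y$ vanishes on $\partial\Omega$ and at $a$.

*Part (a).* Applying $\Delta$ to the first equation gives $\Delta^2w=4\kappa\operatorname{tr}M$. In equilibrium, $w$ and $\nabla w$ vanish on $\partial\Omega$. Therefore
$$\int_\Omega(\Delta w)^2=4\kappa\operatorname{tr}M\int_\Omega w .$$
Since $w\ge0$ and $w(a)=1$, both integrals are positive. Thus $\kappa>0$.

*Part (b), necessity.* Assume (A.7). Define the Lamé operator and a vector field by
$$\mathcal L:=\Delta+2\chi\nabla\operatorname{div},\qquad Z:=\nabla w+2\kappa Y .$$
Take the gradient of the first equation in (B.1), and use the second to eliminate $M\xi$. The result is $\frac12\Delta\nabla w+\mathcal LY=2Mm$. Since $\mathcal L\nabla w=\kappa\Delta\nabla w$, we obtain
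$$\mathcal LZ=4\kappa Mm\ \text{ in }\Omega,\qquad Z=0\ \text{ on }\partial\Omega,\qquad Z(a)=0.\tag{B.2}$$
The last equality holds because $w$ is maximal at $a$.

We claim that $m=0$ in each case of (S).

- If the rule is unbiased, then $\bar u_1=0$ by (A.2). So $z=0$ in the original coordinates, and $m=0$.
- If $d=1$, then $Z$ is a polynomial of degree at most two on the component of $\Omega$ containing $a$. It vanishes at three points, so $m=0$.
- If $\Omega$ is symmetric about $a$, then $m=a$, and $\operatorname{div}Y$ is even about $a$. Multiply the first equation in (B.1) by $\xi-a$ and integrate. The term $\Delta w$ contributes nothing, because $w$ and $\nabla w$ vanish on the boundary. By parity, what remains is $\big(\int_\Omega(\xi-a)(\xi-a)^\top\big)Ma=0$. So $m=a=0$.

Testing (B.2) against $Z$ now gives
$$\int_\Omega|\nabla Z|^2+2\chi\int_\Omega(\operatorname{div}Z)^2=0 .$$
For vector fields that vanish on the boundary, $\int(\operatorname{div}Z)^2\le\int|\nabla Z|^2$. Since $2\chi>-1$, it follows that $Z=0$. Substituting $Y=-\nabla w/(2\kappa)$ into (B.1) yields
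$$\tfrac12\Delta w=\kappa(\xi^\top M\xi-\lambda)\quad\text{in }\Omega.\tag{B.3}$$
Integrating over $\Omega$ shows that $\lambda>0$.

By (A.7) and (B.3), $w$ is nonnegative, compactly supported and $C^{1,1}$ on $\mathbb R^d$. It satisfies $\frac12\Delta w\le\kappa(\xi^\top M\xi-\lambda)$ almost everywhere, with equality where $w>0$. By Lemma A.1, the function
$$\hat w(\xi):=s^4w_\kappa(\xi/s),\qquad s^2:=\lambda/\lambda_\kappa,$$
has the same properties. On $\{w>\hat w\}$ we therefore have $\Delta(w-\hat w)\ge0$. Testing against $(w-\hat w)_+$ gives $w\le\hat w$. By symmetry, $w=\hat w$.

Since $\max w=w(a)=1$, we get $s=1$ and $a=0$. Also, $\Omega$ contains $\{w>0\}=\kappa^{-1/4}\mathcal E$. If it were larger, then (B.3) would make $\xi^\top M\xi$ constant on an open set, which is impossible.

*Part (b), sufficiency.* Let $\Omega=\kappa^{-1/4}\mathcal E$ and $a=0$, so that $m=0$. By Lemma A.1, the field $-\nabla w_\kappa/(2\kappa)$ has Laplacian $-2M\xi$ and vanishes on $\partial\Omega$. It therefore equals $Y$, and $(w_\kappa,\lambda_\kappa)$ solves (A.5). Problem (A.5) determines $(w,\lambda)$ uniquely, because $\tau(a)>0$. Hence (A.7) holds. The frequency is given by Lemma A.1, and the properties of $z$ follow from (A.2) and (A.6).

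*Part (c).* Using a cutoff, choose a smooth, uniformly positive definite matrix field $\hat P$ that equals $\sqrt\kappa P$ on $K$. Take $O$ to be the unit ball and $\Phi=\hat P^{-1/2}\eta$. This rule is truthful and unbiased, so (b) applies.

For any other rule as in (c), part (b) gives $m=a=z$ on $K\cap\{t<T\}$, while $m=0$ outside $K$. By (A.6) and the equation for $\bar u_1$, for $t<T$,
$$\sup_x|m(t,x)|\le C\int_t^T\sup_x|m(s,x)|\,ds .$$
Gronwall's lemma gives $m=0$, and (b) identifies the rule. ∎

**Proof of Corollary 4.2.** (a) The pair $(A,B)$ must solve
$$(L_2+k^1)A=0,\qquad(L_2+k^2)B=0,\qquad A(T)=B(T)=1,$$
with $\pi$ given by (3.2). This semilinear parabolic system has a local smooth solution. The Feynman–Kac formula and $k^2\ge2k^1$ give $0<A^2\le B$. Hence $\pi\ge-\bar\mu/\sigma_S^2$, and so $A\ge e^{-\bar\mu^2T/\sigma_S^2}$. In turn, $\pi\le\bar\mu/(\sigma_S^2\gamma A)$. Thus $\pi$ is bounded, and $A$ and $B$ are bounded above and away from zero. The solution therefore extends smoothly to $[0,T]$.

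Up to a term that does not depend on $g$,
$$F=-\tfrac12\gamma(y)B(t,x)\sigma_S^2\big(\pi(t,g)-\hat\pi\big)^2,\qquad\hat\pi:=\frac{\bar\mu}{\sigma_S^2}\Big[\Big(\frac1{\gamma(y)}+A(t,y)\Big)\frac{A(t,x)}{B(t,x)}-1\Big].$$
At $y=x$ we have $\hat\pi=\pi(t,x)$, so the standing assumption holds. Differentiation gives the stated $M$, and $1-\chi=\partial_x\hat\pi/\partial_x\pi$. This is the stated formula for $\chi$.

At $t=T$, we have $\pi=\bar\mu/(\sigma_S^2\gamma)$. Together with its $x$-derivative,
$$\frac AB=1-\Big[r+\frac{\bar\mu^2}{\sigma_S^2}\Big(\frac1\gamma+\frac1{\gamma^2}\Big)\Big](T-t)+O\big((T-t)^2\big).$$
The expansion of $\chi$ follows.

(b) Here $F$ is a positive function of $(t,x,y)$ times a function of $(g,y)$ that is maximal at $g=y$. So $F_{gx}=0$ and $k_g=0$ at $g=x=y$, and $M=\frac12\gamma\,D\pi^\top C\,D\pi$. Hence $\chi=1$, and $z=0$ by (A.6). ∎

**Proof of Proposition 4.4.** Write $\xi=X-G$ for the unscaled gap. We have
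$$(G_s-y)^2=(X_s-y)^2-2(X_s-y)\xi_s+\xi_s^2,$$
and the first term does not depend on the client's actions. Under a truthful band of half-width $b$, Itô's formula shows that the remaining cost to self $y$ is $V(\xi)-2(x-y)H(\xi)$. The functions $H$ and $V$ are determined on $(-b,b)$ by
$$\tfrac12H''-\rho H+\xi=0,\quad H(\pm b)=0,\qquad\tfrac12V''-\rho V+\xi^2-2H'=0,\quad V(\pm b)=V(0)+c,$$
and they are constant outside. Put $\alpha:=\sqrt{2\rho}$ and $S(\xi):=\sinh(\alpha\xi)/\sinh(\alpha b)$. Then $H=(\xi-bS)/\rho$, and $V$ is even.

The argument of Lemma A.5 shows that the band is an exact equilibrium if and only if
$$V(0)\le V\le V(0)+c,\qquad V'(b)=0,\qquad\rho V(b)\le b^2.$$

Let $R_b$ be the inverse of $\rho-\frac12\partial^2$ on $(0,b)$ with zero boundary values. Differentiating the equation for $V$ shows that $V'(b)=0$ holds exactly when
$$c=\int_0^bv_b\,d\xi,\qquad v_b:=R_b(2\xi+4bS).$$
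In that case $V'=v_b>0$ on $(0,b)$, which gives the first condition.

For the third condition, use $(R_b\varphi)'(b)=-2\int_0^bS\varphi$ and $H=R_b\xi$. These give
$$\rho V(b)-b^2=\tfrac12v_b'(b)-2H'(b)=2\int_0^b\xi S-4b\int_0^bS^2=\frac2{\alpha^2}\Big(\frac{\alpha^2b^2}{\sinh^2\alpha b}-1\Big)<0 .$$

Next, $\int_0^bv_b=\int_0^b(2\xi+4bS)\,R_b1$. Substitute $\xi=b-u$. For fixed $u$, each of $b-u$, $bS(b-u)$ and $R_b1(b-u)$ increases with $b$. So the integral increases continuously from $0$ to $\infty$, and $b(c)$ exists and is unique.

The planner's value $V^*$ solves the same equation without the term $-2H'$. Smooth fit gives $(V^*)'=2H$ and $c=\int_0^{b^*}2H$. This band is optimal by the usual verification with Itô's formula, since $V^*$ is $C^1$, has oscillation $c$, and satisfies $\rho V^*(b^*)=(b^*)^2+H'(b^*)\le(b^*)^2$. The integral $\int_0^b2H$ is increasing in $b$, as above.

By convexity, $0<bS<\xi$ on $(0,b)$, so $2H<v_b<6H$. This proves the two inequalities. As $b\to0$, we have $bS/\xi\to1$ uniformly and $\int_0^b2H\sim b^4/6$. This proves the limit. ∎

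## C Proofs of Results in Sections 5–7

**Proof of Proposition 5.1.** Put $\ell_0:=\xi^\top M\xi$. For bounded gaps, $\mathcal R=\varepsilon^2\ell_0+O(\varepsilon^3)$.

(a) The function $\varepsilon^2\omega\nu\tau$ jumps by $\varepsilon^2\omega$ at each interaction, and its drift is $-\omega\nu+O(\varepsilon)$. The function $\varepsilon^2\omega R(\ell_0-\langle\ell_0\rangle)$ is matched, and its drift is $-\omega(\ell_0-\langle\ell_0\rangle)+O(\varepsilon)$. Both functions are $O(\varepsilon^2)$. Taking expectations proves the two limits.

(b) This follows from (a) and Lemma A.1.

(c) Apply Itô's formula to $\varepsilon^4\omega w_1$. This is legitimate because the function is $C^{1,1}$ and $X$ is nondegenerate. Its jumps are at most $\varepsilon^4\omega$, and its drift is $\varepsilon^2\omega(\ell_0-2f)\mathbf 1_{\mathcal E}+O(\varepsilon^3)$. Therefore
$$c\,\mathbb E\sum_k\omega(T_k,X_{T_k})\ge\varepsilon^2\,\mathbb E\int_0^T\omega\,(2f-\ell_0)\mathbf 1_{\mathcal E}\,dt-O(\varepsilon^3).$$
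Moreover,
$$\mathcal R\ge\varepsilon^2\big(\ell_0\mathbf 1_{\mathcal E}+2f\,\mathbf 1_{\mathcal E^c}\big)-O(\varepsilon^3).$$
For bounded gaps this follows from Lemma A.1. For large gaps, which regular rules never reach, it follows from the assumed lower bound on $\mathcal R$. Adding the two inequalities proves (c). ∎

**Proof of Proposition 5.2.** Both rules are unbiased, so $\bar u_1=0$ and $z=0$. By Lemma A.2,
$$J^\varepsilon(t,x,0)=\Psi(x,U_0)+\varepsilon^2\,\Pi(t)+O(\varepsilon^3),\qquad\Pi:=\sum_jp_j\bar u_2^j-\bar n_2 .$$
Equation (A.5) was derived from (A.2) alone, so it also holds at $t=T$. The definition of $\lambda$ gives $\Pi(T)=0$ and $\Pi'(T)=\lambda(T,x)$.

The function $\xi^\top MH$ is matched, and $L_0(\xi^\top MH)=\operatorname{div}(\Sigma MH)-\ell_0$. Hence $\langle\operatorname{div}(\Sigma MH)\rangle=\langle\ell_0\rangle$. Averaging (A.5) then gives
$$\lambda=\nu+(2-\kappa)\langle\ell_0\rangle .$$
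By Lemma A.1, this equals $2f/\sqrt\kappa$ for the first rule and $(3-\kappa)f$ for the second. The inequality of arithmetic and geometric means gives $\kappa+2/\sqrt\kappa>3$ for $\kappa\ne1$. Since $\Pi(t)=-\lambda(T-t)+O((T-t)^2)$, the claim follows. ∎

**Proof of Corollary 6.1.** On an interval of length $\varepsilon^2\phi$ that starts with a truthful report, the conditional expected regret is $\frac12\varepsilon^4\phi^2\operatorname{tr}(\Sigma M)+O(\varepsilon^5)$. Summing over intervals gives the loss rate
$$\tfrac12\phi\operatorname{tr}(\Sigma M)+1/\phi,$$
whose minimum is $\sqrt{2\operatorname{tr}(\Sigma M)}$. By (4.1), $\operatorname{tr}(\Sigma M)=2f^2(1+2/d_e)$. By Proposition 5.1, the equilibrium loss rate is $2f\sqrt{1+\chi^2/\kappa}$. Comparing the two rates proves the claim. ∎

**Proof of Corollary 7.1.** The client now faces the cost $\kappa c$. By Theorem 4.1, she keeps $X-G$ in $(\kappa c)^{1/4}\kappa^{-1/4}\mathcal E=c^{1/4}\mathcal E$. ∎

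## References

Alsabah, H., A. Capponi, O. Ruiz Lacedelli and M. Stern (2021). Robo-advising: learning investors' risk preferences via portfolio choices. *Journal of Financial Econometrics* 19.

Altarovici, A., J. Muhle-Karbe and H. M. Soner (2015). Asymptotics for fixed transaction costs. *Finance and Stochastics* 19.

Åström, K. J. and B. Bernhardsson (2002). Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *Proceedings of the 41st IEEE Conference on Decision and Control*.

Atkinson, C. and P. Wilmott (1995). Portfolio management with transaction costs: an asymptotic analysis of the Morton and Pliska model. *Mathematical Finance* 5.

Bensoussan, A., J.-L. Lions and G. Papanicolaou (1978). *Asymptotic Analysis for Periodic Structures*. North-Holland.

Björk, T. and A. Murgoci (2014). A theory of Markovian time-inconsistent stochastic control in discrete time. *Finance and Stochastics* 18.

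Björk, T., A. Murgoci and X. Y. Zhou (2014). Mean-variance portfolio optimization with state-dependent risk aversion. *Mathematical Finance* 24.

Cai, J., M. Rosenbaum and P. Tankov (2017). Asymptotic lower bounds for optimal tracking: a linear programming approach. *Annals of Applied Probability* 27.

Capponi, A., S. Ólafsson and T. Zariphopoulou (2019). Personalized robo-advising: an interactive investment process. Early version of arXiv:1911.01391.

Capponi, A., S. Ólafsson and T. Zariphopoulou (2022). Personalized robo-advising: enhancing investment through client interaction. *Management Science* 68.

Christensen, S. and K. Lindensjö (2018). On finding equilibrium stopping times for time-inconsistent Markovian problems. *SIAM Journal on Control and Optimization* 56.

Gilbarg, D. and N. S. Trudinger (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Liang, G., M. S. Strub and Y. Wang (2023). Predictable forward performance processes: infrequent evaluation and applications to human-machine interactions. arXiv:2110.08900.

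Liang, Z., X. Luo and J. Zhang (2026). Equilibrium for regular-singular control under mean-variance criterion: a unified approach via control laws. arXiv:2607.26635.

Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

Riboni, A. and F. J. Ruge-Murcia (2008). The dynamic (in)efficiency of monetary policy by committee. *Journal of Money, Credit and Banking* 40.

Soner, H. M. and N. Touzi (2013). Homogenization and asymptotics for small transaction costs. *SIAM Journal on Control and Optimization* 51.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23.

Wang, Y. and H. Y. Wong (2026). PreFER: interactive robo-advisor with scoring mechanism. arXiv:2610.03406.
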